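\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tran}{\mathsf{T}}

\title{Correcting informative missingness in crossed random effects models without outside information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that crossed random effects models can be fitted from the observed cells alone under informative missingness. Every row and every column may hide responses according to its own unknown function of the response. If these functions are independent of the effects, we estimate the parameter vector, including the global mean, and the individual effects at the rates available without selection. The cost is nearly linear and the design may be very sparse. For a finite rating scale, a rank condition replaces the parametric model. If the functions depend on the effects, the parameters are not identified, but for ordinal ratings we still recover the order of the effects up to reversal. The proofs combine a cancellation identity for walks of length three, second moment bounds, and total positivity.
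\end{abstract}

\section{Introduction}\label{Sect.1}

In this paper, we study crossed random effects models in which the chance that a response is recorded depends on its value. Work on scalable inference for these models has set this case aside. Ghosh and Zhong \cite{GZ} name it as an open direction, and anticipate that data from another source will be required. We show that for a broad class of mechanisms no such data are required, because the crossing itself reveals the selection.

\subsection{Crossed random effects models}\label{Sect.1.1}

We use the language of recommender systems and write $[n]=\{1,\dots,n\}$. Customer $i\in[R]$ has a latent effect $a_i$, product $j\in[C]$ has a latent effect $b_j$, and $Y_{ij}$ is the rating that $i$ would give to $j$. Given the effects, the ratings are independent with density $f(y\mid a_i,b_j)$ with respect to Lebesgue or counting measure. We consider three cases.

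\begin{itemize}
\item[(G)] \emph{The Gaussian model} of \cite{PRZ,GZ}:
\begin{equation}\label{eq:model}
Y_{ij}=\mu+a_i+b_j+e_{ij},
\end{equation}
where $a_i,b_j,e_{ij}$ are independent centered normal variables with positive variances $\sigma_1^2,\sigma_2^2,\sigma_E^2$. The vector $\theta=(\mu,\sigma_1^2,\sigma_2^2,\sigma_E^2)$ is unknown.
\item[(F)] \emph{A finite scale}: $Y_{ij}\in[q]$, the effects lie in arbitrary spaces, and $f$ is unknown. This includes latent factor models and interactions of any form.
\item[(O)] \emph{The ordinal model}: unknown cut points divide $\mathbb R$ into $q\ge2$ intervals, and $Y_{ij}$ is the index of the interval containing the right side of \eqref{eq:model}. The effects are real with unknown laws. The errors have an unknown positive density $\varphi$, with $\log\varphi$ strictly concave and continuously differentiable. Ordered probit and logit models are examples.
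\end{itemize}

With $N$ observed cells, the plain Gibbs sampler for (G) can cost order $N^{3/2}$ \cite{GO}. Papaspiliopoulos et al.\ \cite{PRZ} introduced a collapsed sampler that can have linear cost on balanced designs. Linear cost on unbalanced random designs was proved for backfitting in \cite{GHO} and for the collapsed sampler in \cite{GZ}. Other likelihoods, designs and solvers are treated in \cite{PSZ,PPZ}. All these methods use a likelihood that ignores why cells are missing. There is direct evidence, however, that opinions affect which ratings are given \cite{Marlin}.

\subsection{Missingness mechanism}\label{Sect.1.2}

Let $Z_{ij}$ indicate that $Y_{ij}$ is observed, so that $N=\sum_{i,j}Z_{ij}$. Customer $i$ has a \emph{rule} $u_i$ and product $j$ has a rule $v_j$. Both are jointly measurable random functions from ratings to $[0,1]$. We call $(a_i,u_i)$ and $(b_j,v_j)$ \emph{types}. The customer types are i.i.d., the product types are i.i.d., and the two families are independent. Given the types, the pairs $(Y_{ij},Z_{ij})$ are independent, $Y_{ij}$ has density $f(\cdot\mid a_i,b_j)$, and
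\begin{equation}\label{eq:mech}
\Prob(Z_{ij}=1\mid Y_{ij},\text{types})=p_{ij}\,u_i(Y_{ij})\,v_j(Y_{ij}).
\end{equation}
Thus $i$ meets $j$ with probability $p_{ij}$, reports the opinion $y$ with probability $u_i(y)$, and the report survives with probability $v_j(y)$. For instance, each seller may delete the ratings below a private threshold.

The \emph{exposures} $p_{ij}\in[0,1]$ are deterministic and unknown. For a known size index $S$ and any fixed $\Upsilon\ge1$, we assume
\begin{equation}\label{eq:regime}
\frac{S}{\Upsilon RC}\le p_{ij}\le\frac{\Upsilon S}{RC},\qquad \max(R,C)\le S\le RC.
\end{equation}
We let $R,C\to\infty$ with $f$ and the laws of the types fixed. Taking $u_i=v_j=1$ gives the mechanism of \cite{GZ}. Condition \eqref{eq:regime} covers $R=S^\rho$, $C=S^\kappa$ for all $\rho,\kappa\in(0,1]$ with $\rho+\kappa\ge1$, and it imposes no balance.

We write $\bar u(y)=\E u_i(y)$ and $c_u(x,y)=\E[u_i(x)u_i(y)]$, and define $\bar v,c_v$ likewise. We say that the rules are \emph{independent} if $u_i$ is independent of $a_i$ and $v_j$ is independent of $b_j$. Independent rules are still informative, since they act on the rating.

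The closest earlier results concern matrix completion with selection probabilities $p_{ij}g(Y_{ij})$, for one unknown function $g$ shared by all cells \cite{LWWC,AZZZ}. They use the pairwise pseudo-likelihood of \cite{LQ} to recover a matrix of natural parameters up to an additive constant. In (G) this gives neither $\mu$ nor the variance components, and rules that vary across rows or columns are excluded. Their $p_{ij}$ may depend on the effects, so the models are not nested. Other approaches use instrumental covariates \cite{JMJ}, columns that are free of informative missingness \cite{SBJ}, or selection that acts only through latent factors \cite{ADSS,JMPS}.

For independent records, identification through a ``shadow variable'' goes back to \cite{TLR,DH}. Li et al.\ \cite{LMST} let each of a fixed number of columns censor itself, with the other columns as shadows, provided that complete rows have positive probability. We borrow the shadow variable idea. In our setting both dimensions grow, a row may have only a few entries, and the rows have rules of their own.

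\subsection{Walk statistics}\label{Sect.1.3}

A \emph{route} of length $m$ is a sequence $V_0,\dots,V_m$ of disjoint deterministic sets that alternate between customers and products. Each set contains at least a fixed fraction of its side, except that $V_0$ and $V_m$ may be single products, which we call \emph{pinned}. A \emph{walk} $w\in V_0\times\dots\times V_m$ passes through $m$ cells. Let $Y_w$ be the vector of their ratings, and let $Z_w$ and $p_w$ be the products of their $Z_{ij}$ and $p_{ij}$. All our estimators are functions of the observable sums
\begin{equation}\label{eq:W}
W(g)=\sum_w Z_w\,g(Y_w).
\end{equation}
If $g$ is a product of functions of single ratings, then $W(g)$ takes $m$ sparse matrix-vector products, hence $O(N)$ operations. The same pass gives $W(g)$ for every choice of one pinned end.

We divide the products into two halves once and for all. When we estimate something about product $j$, every unpinned set of products is taken from the half that does not contain $j$. Subgraph counts as moment estimators are standard for networks \cite{BCL}, and the use of disjoint layers is the color-coding device of \cite{AYZ}.

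\subsection{Main results}\label{Sect.1.4}

Our two rates are
\[
\epsilon_0=\Bigl(\frac1R+\frac1C\Bigr)^{1/2},\qquad
\epsilon=\Bigl(\frac CS+\frac1C\Bigr)^{1/2}.
\]
By \eqref{eq:regime}, $\epsilon_0\le\epsilon$. Statements about an individual product $j$ are conditional on its type and assume $S/C\to\infty$. The corresponding statements about customers follow by symmetry.

The first result recovers the whole Gaussian model.

\begin{theorem}\label{Thm1}
Assume \textup{(G)} with independent rules. Let $J$ be a known bounded interval of positive length on which $\bar u,\bar v>0$ and on which the total variations of $u_i$ and $v_j$ have finite mean. There are estimators $\hat\theta,\hat b_1,\dots,\hat b_C$, computable together in $N(\log N)^{O(1)}$ operations, such that
\[
\hat\theta-\theta=O_p(\epsilon_0),\qquad \hat b_j-b_j=O_p(\epsilon).
\]
The second bound holds for every type of product $j$ such that $v_j$ has bounded variation on $J$ and $\int_Jv_j>0$.
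\end{theorem}

\begin{proof}
See Sect.~\ref{Sect.3.2}.
\end{proof}

Nothing is assumed outside $J$, where all ratings may be deleted. The bound for $\hat\theta$ holds even when customers and products have a bounded expected number of ratings.

\begin{remark}
Neither rate can be improved when $u_i=v_j=1$ and the variances are known. With every cell observed, the best estimator of $\mu$ is the grand mean, whose variance exceeds $\sigma_1^2/R+\sigma_2^2/C$. Under a flat prior on $\mu$, the posterior variance of $b_j$ is at least $(\sigma_E^{-2}\sum_iZ_{ij}+\sigma_2^{-2})^{-1}$, by conditioning on all other unknowns. It is also at least $\sigma_2^2/C$, because the likelihood cannot separate $\mu$ from a common shift of the $b_j$.
\end{remark}

The second result shows that normality is not the source of the identification.

\begin{theorem}\label{Thm2}
Assume \textup{(F)} with independent rules and $c_u,c_v>0$. Suppose that for every $y$ the $q\times q$ matrix
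\[
\bigl(\Prob(Y_{12}=x,\,Y_{11}=y,\,Y_{21}=z)\bigr)_{x,z}
\]
is nonsingular. Then the law of $Y_{11}$ can be estimated with error $O_p(\epsilon_0)$.

Suppose also that $v_j>0$ and that $\bigl(\Prob(Y_{1k}=x,Y_{1j}=y\mid b_j)\bigr)_{x,y}$, where $k\ne j$, is nonsingular. Then the law of $Y_{1j}$ given $b_j$ can be estimated with error $O_p(\epsilon)$. The estimators have closed forms and cost $O(N)$ in total.
\end{theorem}

\begin{proof}
See Sect.~\ref{Sect.3.3}.
\end{proof}

In particular, we recover the average rating that product $j$ would receive if everyone rated it and nothing were hidden. The rank conditions can be checked from the data; see the remark in Sect.~\ref{Sect.3.3}.

The next two results allow \emph{arbitrary dependence} between rules and effects. Good products may be more popular, and bad products may suppress more. We work in (O), fix a level $y_*$, and assume that each of the finite measures
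\begin{equation}\label{eq:measures}
\alpha(da)=\E[u_i(y_*)^2;\,a_i\in da],\qquad
\nu(db)=\E[v_j(y_*)^2;\,b_j\in db]
\end{equation}
has at least two points in its support. We say that scores $\hat\Phi_j$ \emph{track} a function $\Phi$ if $\hat\Phi_j=\Phi(b_j)+O_p(\epsilon)$, uniformly over types with $|b_j|\le B$ and $v_j(y_*)\ge1/B$, for each fixed $B$. If $\Phi'$ is continuous and positive on $[-B,B]$, two such products whose effects differ by much more than $\epsilon$ are ordered correctly with probability tending to one.

\begin{theorem}\label{Thm3}
Assume \textup{(O)} and $p_{ij}=S/(RC)$. Condition on the types of two reference products $k_1,k_2$ with $b_{k_1}\ne b_{k_2}$ and $v_{k_1}(y_*)v_{k_2}(y_*)>0$. Fix $t$ with $(S^2/(RC))^t\ge S$. For $j\ne k_1,k_2$, let $W_{jk}$ count the observed walks of length $2t$ from $j$ to $k$ whose ratings all equal $y_*$, using the same interior sets for $k=k_1,k_2$.

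Then $\hat\Phi_j=W_{jk_2}/W_{jk_1}$ tracks a $C^1$ function $\Phi$ with $(b_{k_2}-b_{k_1})\Phi'>0$ on $\mathbb R$.
\end{theorem}

\begin{proof}
See Sect.~\ref{Sect.3.4}.
\end{proof}

So one bit of outside information, namely which reference product is better, yields the ranking. Unequal activity and popularity are covered, since they can be absorbed into the rules. Any $t>1/(2-\rho-\kappa)$ will do. For the exponents $(0.88,0.57)$ of the Stitch Fix data in \cite{GZ}, we may take $t=2$.

For general exposures we need a number $\chi$, defined in \eqref{eq:chi}. It is a weighted covariance between an observed rating and a strictly increasing function of the effect of the rated product. Thus $\chi>0$ says that raw ratings retain some positive association with the truth, however weak.

\begin{theorem}\label{Thm4}
Assume \textup{(O)}, any exposures satisfying \eqref{eq:regime}, and $\chi\ne0$. Consider the observed walks of length $2t+1$ from $j$ whose first $2t$ ratings equal $y_*$, and let $\hat\Phi_j$ be the average of their last ratings.

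For every $B$ there is $t_0$ such that, for each fixed $t\ge t_0$, the scores $\hat\Phi_j$ track a $C^1$ function $\Phi$ with $\chi\Phi'>0$ on $[-B,B]$.
\end{theorem}

\begin{proof}
See Sect.~\ref{Sect.3.4}.
\end{proof}

In both theorems all scores together cost $O(N)$. The last result explains why the conclusions weaken as the assumptions are removed.

\begin{theorem}\label{Thm5}
Let the rules depend on the effects.
\begin{itemize}
\item[(a)] In \textup{(G)}, any two parameter vectors with the same value of $\sigma_1\sigma_2/\sigma_E^2$ give the same law of the data under suitable positive rules of bounded variation.
\item[(b)] In \textup{(O)} with two levels, logistic errors and cut point $\mu$, the effects $(a_i,b_j)$ and $(-a_i,-b_j)$ give the same law of the data under suitable positive rules.
\item[(c)] There is an instance of \textup{(O)} with positive rules and $\chi=0$ in which any procedure for deciding whether $b_1=b_2$ errs with probability at least $1/4$, for some exposures satisfying \eqref{eq:regime} with $\Upsilon=4$.
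\end{itemize}
\end{theorem}

\begin{proof}
See Sect.~\ref{Sect.4}.
\end{proof}

The positive results rest on a form of Berkson's paradox \cite{Berkson}. Among cells with the same rating, a harsh customer is evidence of a good product. A rule can change how often a rating appears, but it cannot remove this association. The analysis in \cite{GZ} bounds a centered, normalized version of $Z^\tran Z$, whose spectrum is the obstacle to fast mixing. We use the nontrivial spectrum of the co-rating matrix within one rating level as the signal.

Sect.~\ref{Sect.2} shows how walk statistics eliminate the exposures and the rules. Sect.~\ref{Sect.3} constructs and analyzes the estimators, and Sect.~\ref{Sect.4} proves the negative results. Sect.~\ref{Sect.5} discusses what remains open.

\section{Walk statistics and cancellation of the rules}\label{Sect.2}

Throughout, $K$ denotes a constant that does not depend on $R,C,S$ or the exposures. For a given route, put $\hat\lambda(g)=W(g)/\sum_wp_w$, and regard $\hat\lambda$ as a random measure. The denominator is unknown, but our estimators will not require it. For a walk with cells $(i_r,j_r)$, define
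\begin{equation}\label{eq:lambda}
\lambda(y_1,\dots,y_m)=\E\prod_{r=1}^m u_{i_r}(y_r)\,v_{j_r}(y_r)\,f(y_r\mid a_{i_r},b_{j_r}),
\end{equation}
conditionally on the pinned types. Since types are i.i.d., this is the same for all walks of the route. We write $\lambda(g)=\int g\lambda$.

\begin{proposition}\label{prop:var}
Conditionally on the pinned types, for every bounded $g$,
\[
\E\hat\lambda(g)=\lambda(g),\qquad
\operatorname{Var}\hat\lambda(g)\le K\delta^2\|g\|_\infty\lambda(|g|).
\]
Here $\delta=\epsilon_0$ if no end is pinned, and $\delta=\epsilon$ if one end is pinned. We may also take $\delta=\epsilon$ if both ends are pinned, $m=2t$ and $(S^2/(RC))^t\ge S$. The constant does not depend on the pinned types.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

Now take an unpinned route $(V_0,V_1,V_2,V_3)$ that starts with products, and call its three ratings $(x,y,z)$. Then $x,y$ share a customer and $y,z$ share a product. Let $\pi_{123}$ be the density of $(Y_{12},Y_{11},Y_{21})$, which is the law of $(x,y,z)$ before selection. Its marginals are $\pi_{12}(x,y)$, $\pi_{23}(y,z)$ and $\pi_2(y)$. Let $\lambda_{123},\lambda_{12},\lambda_{23},\lambda_2$ belong to the route and to the corresponding subroutes. Finally, let $\lambda^j(x,y)$ belong to $(V_0,V_1,\{j\})$, and let $\pi^j(x,y)$ be the density of $(Y_{1k},Y_{1j})$ given $b_j$, for $k\ne j$.

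\begin{proposition}\label{prop:cancel}
Suppose that the rules are independent and that $\pi_{12},\pi_{23}>0$. Then
\begin{equation}\label{eq:cancel}
\lambda_{123}\lambda_2=\Gamma\,\lambda_{12}\lambda_{23},
\qquad\text{where}\quad
\Gamma=\frac{\pi_{123}\,\pi_2}{\pi_{12}\,\pi_{23}}.
\end{equation}
Moreover, wherever $\bar v(y)>0$,
\begin{equation}\label{eq:cancelj}
\lambda^j(x,y)=\frac{v_j(y)}{\bar v(y)}\,\frac{\pi^j(x,y)}{\pi_{12}(x,y)}\,\lambda_{12}(x,y).
\end{equation}
\end{proposition}

\begin{proof}
By independence, the expectation in \eqref{eq:lambda} has one factor for the effects and one for the rule of each vertex:
\begin{align*}
\lambda_{123}&=\bar v(x)c_u(x,y)c_v(y,z)\bar u(z)\,\pi_{123},
&\lambda_2&=\bar u(y)\bar v(y)\,\pi_2,\\
\lambda_{12}&=\bar v(x)c_u(x,y)\bar v(y)\,\pi_{12},
&\lambda_{23}&=\bar u(y)c_v(y,z)\bar u(z)\,\pi_{23},\\
\lambda^j&=\bar v(x)c_u(x,y)v_j(y)\,\pi^j.
\end{align*}
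Both identities follow by substitution.
\end{proof}

The function $\Gamma$ is free of rules and exposures. It measures the dependence between $x$ and $z$ given $y$, and it would equal one if either factor were absent.

\section{Analysis of the estimators}\label{Sect.3}

\subsection{Preparatory results}\label{Sect.3.1}

To use \eqref{eq:cancel} with continuous ratings, we match walks whose ratings $y$ are close. Divide $J$ into $L$ equal bins $J_\ell$ with midpoints $y_\ell$. Take two of the five routes above, with measures $\hat\lambda,\hat\lambda'$. Let $s,s'$ collect their ratings other than $y$; either may be empty. With all ratings restricted to $J$, define
\begin{align*}
\hat M(H)&=\frac{L}{|J|}\sum_{\ell=1}^L\iint H(s,y_\ell,s')\,\hat\lambda(ds,J_\ell)\,\hat\lambda'(ds',J_\ell),\\
M(H)&=\iiint H(s,y,s')\,\lambda(s,y)\,\lambda'(s',y)\,ds\,dy\,ds'.
\end{align*}
Subscripts on $M$ and $\hat M$ will name the two routes.

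\begin{lemma}\label{lem:match}
Assume the conditions of Theorem~\ref{Thm1}. Let $\delta=\epsilon_0$ if both routes are unpinned and $\delta=\epsilon$ otherwise, and let $L=\lceil1/\delta\rceil$. For every fixed entire function $H$, we have $\E|\hat M(H)-M(H)|\le K\delta$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:match}.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $Q$ be a sequence of random convex $C^2$ functions on $\mathbb R^d$, and let $\delta\to0$. Suppose that $\nabla Q(\beta^*)=O_p(\delta)$ and that $\nabla^2Q(\beta^*)$ converges in probability to a positive definite matrix. Suppose also that, with probability tending to one, $\nabla^2Q(\beta)\succeq K^{-1}\nabla^2Q(\beta^*)$ whenever $|\beta-\beta^*|\le1$. Then $Q$ has a minimizer with probability tending to one, and it equals $\beta^*+O_p(\delta)$.
\end{lemma}

\begin{proof}
For some $c>0$, with probability tending to one,
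\[
Q(\beta^*+\Delta)-Q(\beta^*)\ge c|\Delta|^2-|\nabla Q(\beta^*)||\Delta|\qquad(|\Delta|\le1).
\]
The right side is positive on the sphere of radius $\delta+|\nabla Q(\beta^*)|/c$. By convexity the minimum is attained, and only inside that sphere.
\end{proof}

The remaining preparations concern (O). Let $h(\eta)=\Prob(Y_{ij}=y_*\mid a_i+b_j=\eta)$.

\begin{lemma}\label{lem:h}
The function $h$ is positive, $h'$ is bounded and continuous, and $h'/h$ is strictly decreasing.
\end{lemma}

\begin{proof}
We have $h(\eta)=\int_{I-\eta}\varphi$ for an interval $I\ne\mathbb R$. A log-concave density is bounded, which gives the claims about $h$ and $h'$. Moreover,
\[
h'(\eta)/h(\eta)=\E\bigl[-(\log\varphi)'(e)\bigm| e\in I-\eta\bigr].
\]
The integrand is strictly increasing in $e$, and every quantile of the conditional law is strictly decreasing in $\eta$.
\end{proof}

Define
\[
\cK(b,c)=\int h(a+b)h(a+c)\,\alpha(da),\qquad
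\cK g(b)=\int\cK(b,c)g(c)\,\nu(dc).
\]
For two functions write $[g_1,g_2](c,c')=g_1(c)g_2(c')-g_1(c')g_2(c)$. Let $\nu_2$ be the restriction of $\nu\otimes\nu$ to $\{c<c'\}$; it is nonzero by assumption. The next lemma is an instance of the composition formula of total positivity \cite{Karlin}.

\begin{lemma}\label{lem:tp}
There are bounded continuous kernels $\cK^{[2]}(b,b';c,c')$ and $D(b;c,c')$, strictly positive for $b<b'$ and $c<c'$, with the following property. If $g_1,g_2$ are bounded and $G_r=\cK g_r$, then
\begin{align}
[G_1,G_2](b,b')&=\int\cK^{[2]}(b,b';\cdot)\,[g_1,g_2]\,d\nu_2,\label{eq:cb1}\\
(G_1G_2'-G_1'G_2)(b)&=\int D(b;\cdot)\,[g_1,g_2]\,d\nu_2.\label{eq:cb2}
\end{align}
They are given by
\begin{align*}
\cK^{[2]}(b,b';c,c')&=\cK(b,c)\cK(b',c')-\cK(b,c')\cK(b',c),\\
D(b;c,c')&=\cK(b,c)\,\partial_b\cK(b,c')-\cK(b,c')\,\partial_b\cK(b,c).
\end{align*}
\end{lemma}

\begin{proof}
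By Lemma~\ref{lem:h}, $\cK$ and $\partial_b\cK$ are bounded and continuous, and we may differentiate under the integrals. Write the left sides of \eqref{eq:cb1} and \eqref{eq:cb2} as double integrals and pair $(c,c')$ with $(c',c)$. This proves both identities. The same calculation gives
\[
\cK^{[2]}(b,b';c,c')=\iint_{a<a'}d(b,b';a,a')\,d(c,c';a,a')\,\alpha(da)\alpha(da'),
\]
where $d(b,b';a,a')=h(a+b)h(a'+b')-h(a'+b)h(a+b')$. The kernel $D$ has the same representation, with the first factor replaced by $h(a+b)h'(a'+b)-h(a'+b)h'(a+b)$. All these factors are strictly negative because $h'/h$ is strictly decreasing. Since $\alpha\otimes\alpha$ charges $\{a<a'\}$, both kernels are positive.
\end{proof}

\subsection{The Gaussian model}\label{Sect.3.2}

\begin{proof}[Proof of Theorem~\ref{Thm1}]
We show that $\Gamma$ determines $\theta$, then estimate $\Gamma$, and then estimate $b_j$. The operation count is in Appendix~\ref{app:cost}.

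\paragraph{Step 1}
Put $\sigma^2=\sigma_1^2+\sigma_2^2+\sigma_E^2$ and $r_k=\sigma_k^2/\sigma^2$. Under $\pi_{123}$ and given $y$, the vector
\[
\zeta=\bigl(x-\mu-r_1(y-\mu),\ z-\mu-r_2(y-\mu)\bigr)^\tran
\]
is centered normal with covariance
\[
\Sigma=\sigma^2\begin{pmatrix}1-r_1^2&-r_1r_2\\-r_1r_2&1-r_2^2\end{pmatrix}.
\]
Let $\Sigma_0$ be the diagonal part of $\Sigma$. Since $\Gamma$ is the conditional density of $(x,z)$ divided by the product of its marginals,
\[
\log\Gamma=\text{constant}-\tfrac12\zeta^\tran(\Sigma^{-1}-\Sigma_0^{-1})\zeta={\beta^*}^\tran T,
\]
where $T$ lists the ten monomials of degree at most two in $(x,y,z)$.

The matrix $\Sigma^{-1}-\Sigma_0^{-1}=\Sigma^{-1}(\Sigma_0-\Sigma)\Sigma_0^{-1}$ is nonsingular because $r_1r_2>0$. For each $y$, therefore, $\log\Gamma$ has a unique stationary point in $(x,z)$, namely
\[
\bigl((1-r_1)\mu+r_1y,\ (1-r_2)\mu+r_2y\bigr).
\]
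Its slopes in $y$ give $r_1,r_2$, and its first intercept then gives $\mu$. The coefficient of $xz$ in $\log\Gamma$ is
\[
-\frac{r_1r_2}{\sigma^2(1-r_1^2-r_2^2)},
\]
which gives $\sigma^2$. Hence $\theta=F(\beta^*)$ for an explicit rational map $F$. This map is smooth near $\beta^*$ and does not involve the constant coefficient.

\paragraph{Step 2}
Take $L=\lceil1/\epsilon_0\rceil$. Let $\hat\beta$ minimize the convex function
\[
Q(\beta)=\hat M_{12,23}\bigl(e^{\beta^\tran T}\bigr)-\hat M_{123,2}\bigl(\beta^\tran T\bigr),
\]
and set $\hat\theta=F(\hat\beta)$. This is a standard loss for fitting a density ratio \cite{SSK}. Using the raw sums $W$ in place of $\hat\lambda$ multiplies the two terms by positive constants. That only shifts the constant coefficient of $\hat\beta$, so $\hat\theta$ can be computed from the data.

By \eqref{eq:cancel}, $M_{12,23}(T\Gamma)=M_{123,2}(T)$. Lemma~\ref{lem:match} now gives
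\[
\nabla Q(\beta^*)=O_p(\epsilon_0),\qquad
\nabla^2Q(\beta^*)\to M_{12,23}(TT^\tran\Gamma)\quad\text{in probability}.
\]
To see that the limit is positive definite, we first note that
\begin{equation}\label{eq:positive}
\int_Jc_u(x,y)\,dx>0\quad\text{for almost every }y\in J.
\end{equation}
Indeed, if the integral vanishes on a set $A\subset J$, then $\E(\int_Au_i)^2=0$. Hence $\int_A\bar u=0$ and $A$ is null. The same holds for $c_v$. Thus $\lambda_{12}\lambda_{23}>0$ on a subset of $J^3$ of positive measure, and monomials are linearly independent on any such set.

The last condition of Lemma~\ref{lem:convex} holds because $T$ is bounded on $J^3$. We conclude that $\hat\beta-\beta^*$ and $\hat\theta-\theta$ are $O_p(\epsilon_0)$.

\paragraph{Step 3}
Given $b_j=b$, the density $\pi^j$ is normal with mean $(\mu,\mu+b)$, variances $\sigma^2$ and $\sigma_1^2+\sigma_E^2$, and covariance $\sigma_1^2$. Let
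\[
g_{b,\theta}(x,y)=\log\frac{\pi^j(x,y)}{\pi_{12}(x,y)}.
\]
Then $g_{b,\theta}(x',y)-g_{b,\theta}(x,y)$ is affine in $b$ with slope $\gamma(x-x')$, where
\[
\gamma=\frac{\sigma_1^2}{\sigma^2(\sigma_1^2+\sigma_E^2)-\sigma_1^4}>0.
\]
Put $H_{b,\theta}(x,y,x')=\exp\{\frac12[g_{b,\theta}(x',y)-g_{b,\theta}(x,y)]\}$. With $L=\lceil1/\epsilon\rceil$, let $\hat b_j$ minimize the convex function
\[
Q_j(b)=\hat M_{j,12}(H_{b,\hat\theta}).
\]
Here $x$ comes from the route pinned at $j$ and $x'$ from the unpinned route. Using raw sums only rescales $Q_j$.

By \eqref{eq:cancelj}, at the true $b_j$ and $\theta$,
\[
H_{b_j,\theta}\,\lambda^j(x,y)\lambda_{12}(x',y)
=\frac{v_j(y)}{\bar v(y)}\,e^{[g_{b_j,\theta}(x,y)+g_{b_j,\theta}(x',y)]/2}\,\lambda_{12}(x,y)\lambda_{12}(x',y).
\]
This is symmetric in $x$ and $x'$, so $M_{j,12}((x-x')H_{b_j,\theta})=0$. By \eqref{eq:positive} and $\int_Jv_j>0$, we also have $M_{j,12}((x-x')^2H_{b_j,\theta})>0$.

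The estimate $\hat\theta$ used here comes from the half that does not contain $j$, so Step 2 holds conditionally on the type of $j$. Replacing $\theta$ by $\hat\theta$ changes $\partial_bH$ and $\partial_b^2H$ at $b_j$ by $O_p(\epsilon_0)$, uniformly on $J^3$. Also $\hat M_{j,12}(1)=O_p(1)$. Lemma~\ref{lem:match} therefore shows that $Q_j'(b_j)=O_p(\epsilon)$ and that $Q_j''(b_j)$ converges in probability to a positive number. Moving $b$ by at most one changes $\log H$ by a bounded amount. Lemma~\ref{lem:convex} gives $\hat b_j-b_j=O_p(\epsilon)$.
\end{proof}

\subsection{A finite scale}\label{Sect.3.3}

\begin{proof}[Proof of Theorem~\ref{Thm2}]
A nonsingular matrix has no zero row or column, so $\pi_{12},\pi_{23}>0$. Since $c_u,c_v>0$, the functions $\lambda_{12},\lambda_{23},\lambda_2$ are positive too. For each $y$, define the matrix
\[
G_y(x,z)=\frac{\lambda_{123}(x,y,z)}{\lambda_{12}(x,y)\lambda_{23}(y,z)}.
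\]
By \eqref{eq:cancel} it equals $\Gamma(\cdot,y,\cdot)/\lambda_2(y)$. This is $\pi_{123}(\cdot,y,\cdot)$ with rows and columns rescaled, so it is nonsingular.

Let $k(x\mid y)=\pi_{12}(x,y)/\pi_2(y)$. For every $z$,
\[
\sum_xk(x\mid y)\,\Gamma(x,y,z)=\sum_x\frac{\pi_{123}(x,y,z)}{\pi_{23}(y,z)}=1.
\]
Hence $k(\cdot\mid y)$ is the multiple of $(G_y^\tran)^{-1}\mathbf 1$ whose entries sum to one. The density $\pi_{12}$ is symmetric, so
\[
\frac{\pi_2(x)}{\pi_2(1)}=\frac{k(x\mid1)}{k(1\mid x)}.
\]
This determines $\pi_2$, the law of $Y_{11}$.

For product $j$, let $f_j(y)=\sum_x\pi^j(x,y)>0$ be the target, and put $k^j(x\mid y)=\pi^j(x,y)/f_j(y)$. By \eqref{eq:cancelj}, we obtain $k^j(\cdot\mid y)$ by normalizing
\[
x\mapsto k(x\mid y)\,\lambda^j(x,y)/\lambda_{12}(x,y)
\]
to have sum one. A rating of another product is independent of $b_j$, so
\[
\sum_yk^j(x\mid y)f_j(y)=\pi_2(x)\qquad(x\in[q]).
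\]
This system is nonsingular by assumption, and it determines $f_j$.

We have written $\pi_2$ and $f_j$ as rational functions of the tables $\lambda_{123},\lambda_{12},\lambda_{23},\lambda^j$, with no vanishing denominator at the truth. These functions do not change when a table is multiplied by a positive constant. We may therefore evaluate them on the raw walk counts, which cost $O(N)$ for fixed $q$. Proposition~\ref{prop:var} and local Lipschitz continuity give the two rates.
\end{proof}

\begin{remark}
The rank conditions are equivalent to nonsingularity of the estimable matrices $G_y$ and $k^j$. They always hold in (O) when $q=2$ and the effects are not constant. In that case the determinants are positive multiples of $\operatorname{Cov}(Y_{12},Y_{21}\mid Y_{11}=y)$ and $\operatorname{Cov}(Y_{1k},Y_{1j}\mid b_j)$. The first is negative because $d<0$ in the proof of Lemma~\ref{lem:tp}. The second is the covariance of two strictly increasing functions of $a_1$.

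For any $q$, the conditions hold for almost every $f$ when each side has $q$ latent classes. The determinants then factor into determinants of $q\times q$ matrices that are linear in $f$, and none of these vanishes identically.
\end{remark}

\subsection{Rules that depend on the effects}\label{Sect.3.4}

Let $\cK_t$ be the kernel of $\cK^t$, so that $\cK_1=\cK$ and $\cK_{t+1}(\cdot,c)=\cK\,\cK_t(\cdot,c)$. An interior vertex of a walk lies in two of its cells. If both ratings equal $y_*$, its rule enters \eqref{eq:lambda} squared. This is the reason for the weights in \eqref{eq:measures}.

\begin{proof}[Proof of Theorem~\ref{Thm3}]
For the route from $j$ to $k$, formula \eqref{eq:lambda} gives
\[
\lambda(y_*,\dots,y_*)=v_j(y_*)\,v_k(y_*)\,\cK_t(b_j,b_k).
\]
For $k=k_1,k_2$, this is bounded away from zero when $|b_j|\le B$ and $v_j(y_*)\ge1/B$. The two routes have the same value of $\sum_wp_w$. By Proposition~\ref{prop:var}, the scores track
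\[
\Phi(b)=\frac{v_{k_2}(y_*)}{v_{k_1}(y_*)}\cdot\frac{\cK_t(b,b_{k_2})}{\cK_t(b,b_{k_1})},
\]
from which $v_j$ has cancelled.

Suppose that $b_{k_1}<b_{k_2}$; the other case is symmetric. For $t=1$, the sign of $\Phi'(b)$ is that of $D(b;b_{k_1},b_{k_2})>0$. For $t>1$, positivity of $\cK^{[2]}$ and induction with \eqref{eq:cb1} show that
\[
[\cK_{t-1}(\cdot,b_{k_1}),\cK_{t-1}(\cdot,b_{k_2})]>0\quad\text{on }\{c<c'\}.
\]
Then \eqref{eq:cb2} gives $\Phi'>0$.
\end{proof}

For Theorem~\ref{Thm4} we use the following form of the Perron--Frobenius theorem \cite[Theorem XIII.43]{RS}. On $L^2$ of a nonzero finite measure, a positive semidefinite operator with a bounded, symmetric, strictly positive kernel has a simple largest eigenvalue. This eigenvalue is positive and has an almost everywhere positive eigenfunction. Applying it to the second compound of an operator is the classical method of Gantmacher and Krein (see \cite{Karlin}). The same method gives the monotonicity of correspondence analysis scores \cite{Schriever}.

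The operator $\cK$ on $L^2(\nu)$ is compact and positive semidefinite. Take an orthonormal basis of eigenfunctions $\xi_r$ with eigenvalues $\omega_r$, where $\omega_1\ge\omega_2$ are the two largest and $\xi_1>0$. The functions $[\xi_r,\xi_s]$, $r<s$, form an orthonormal basis of $L^2(\nu_2)$. Identity \eqref{eq:cb1} extends to $L^2(\nu)$ by continuity, and shows that they are eigenfunctions of $\cK^{[2]}$ with eigenvalues $\omega_r\omega_s$. Since $\cK^{[2]}>0$, the eigenvalue $\omega_1\omega_2$ is positive and simple. We choose the sign of $\xi_2$ so that $[\xi_1,\xi_2]>0$.

Extend $\xi_1,\xi_2$ to bounded functions on $\mathbb R$ by $\xi_r=\cK\xi_r/\omega_r$. By \eqref{eq:cb2}, the ratio $\psi=\xi_2/\xi_1$ is strictly increasing. Let $\Prob_*$ be the law of the types and rating of one cell $(i,j)$, given that it is observed, reweighted in proportion to $v_j(y_*)\xi_1(b_j)$. We define
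\begin{equation}\label{eq:chi}
\chi=\operatorname{Cov}_*\bigl(Y_{ij},\psi(b_j)\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Thm4}]
For $r=1,2$, define the finite measure and bounded function
\[
m_r(dc)=\E\bigl[Y_{ik}^{\,r-1}u_i(Y_{ik})v_k(Y_{ik})v_k(y_*);\,b_k\in dc\bigr],
\qquad g_r=\int\cK(\cdot,c)\,m_r(dc).
\]
The event $Y_{ik}=y_*$ contributes positive mass to $m_1$, so $g_1>0$. The denominator and numerator of $\hat\Phi_j$ are sums over the same route. After division by $\sum_wp_w$, their means are $v_j(y_*)\cK^{t-1}g_r(b_j)$ for $r=1$ and $r=2$. By Proposition~\ref{prop:var}, the scores track
\[
\Phi=\cK^{t-1}g_2/\cK^{t-1}g_1.
\]

It remains to find the sign of $\Phi'$. We have $\langle g_r,\xi_s\rangle_\nu=\omega_sm_r(\xi_s)$ for $r,s\in\{1,2\}$. Therefore
\begin{align*}
\Theta:=\bigl\langle[g_1,g_2],[\xi_1,\xi_2]\bigr\rangle_{\nu_2}
&=\omega_1\omega_2\bigl\{m_1(\xi_1)m_2(\xi_2)-m_1(\xi_2)m_2(\xi_1)\bigr\}\\
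&=\omega_1\omega_2\,m_1(\xi_1)^2\,\chi.
\end{align*}
By \eqref{eq:cb1} and the simplicity of the largest eigenvalue of $\cK^{[2]}$,
\[
(\omega_1\omega_2)^{-n}\,[\cK^ng_1,\cK^ng_2]\longrightarrow\Theta\,[\xi_1,\xi_2]\quad\text{in }L^2(\nu_2).
\]
Take $n=t-2$ and apply \eqref{eq:cb2}. Since $D$ is bounded and $\nu_2$ is finite,
\[
(\omega_1\omega_2)^{-(t-2)}\bigl(\cK^{t-1}g_1(b)\bigr)^2\,\Phi'(b)
\longrightarrow\Theta\int D(b;\cdot)\,[\xi_1,\xi_2]\,d\nu_2
\]
as $t\to\infty$, uniformly in $b$. The integral is continuous and positive, so it is bounded away from zero on $[-B,B]$. Hence $\Phi'$ has the sign of $\chi$ there for all large $t$.
\end{proof}

\section{Limits of identification}\label{Sect.4}

\begin{proof}[Proof of Theorem~\ref{Thm5}]
Suppose that two response densities satisfy
\begin{equation}\label{eq:factor}
f(y\mid a,b)/\tilde f(y\mid a,b)=e^{d_1(a,y)+d_2(b,y)}.
\end{equation}
Use the rules $u=1/(1+e^{d_1})$ and $v=1/(1+e^{d_2})$ with $f$, and the rules $1-u$ and $1-v$ with $\tilde f$. Then $uvf=(1-u)(1-v)\tilde f$, so the data have the same conditional law given the latent variables.

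For (a), write both models in terms of standardized effects $a,b$. The only term of the log density that involves both is $-ab\,\sigma_1\sigma_2/\sigma_E^2$, so \eqref{eq:factor} holds. The functions $d_1,d_2$ are quadratic in $y$, and thus every rule has total variation at most two.

For (b), code the two levels as $y=\pm1$. Then
\[
f(y\mid a,b)=e^{y(a+b)/2}k(a,b),\qquad k(a,b)=\frac{1}{2\cosh((a+b)/2)}.
\]
So \eqref{eq:factor} holds for $\tilde f(y\mid a,b)=f(y\mid-a,-b)$, with $d_1=ya$ and $d_2=yb$.

For (c), use the same $f$ with effects uniform on $\{-1,1\}$. Take $u_i(y)=e^{-(1+ya_i)/2}$ and $v_j(y)=e^{-(1+yb_j)/2}$. Observed ratings are then fair coin flips independent of the effects, so $\chi=0$. Draw an independent copy $(a_i',b_j')$ of the effects and set $p_{ij}=k(a_i',b_j')S/(RC)$. Since $2\cosh1<4$, this satisfies \eqref{eq:regime} with $\Upsilon=4$. Given both copies,
\[
\Prob(Z_{ij}=1,\,Y_{ij}=y)=\frac{S}{eRC}\,k(a_i,b_j)\,k(a_i',b_j'),
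\]
which is symmetric in the two copies. With probability $1/2$ we have $b_1b_2\ne b_1'b_2'$, and then any guess is wrong for one of these two signs. By symmetry it is wrong for $b_1b_2$ with probability at least $1/4$. The same bound holds for some fixed value of the second copy, that is, for some deterministic exposures.
\end{proof}

\section{Conclusions and discussions}\label{Sect.5}

We have shown that selection on the response can be corrected from a single sparse crossed array, even when each row and column selects in its own way. With independent rules, the global mean, the variance components and the individual effects are all recovered. With dependent rules these parameters are lost, but ordinal ratings still determine the order of the effects under the conditions of Theorems~\ref{Thm3} and~\ref{Thm4}. Both conclusions use the crossing of the two factors, which is also what makes these models expensive to fit.

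Two assumptions carry the argument. Selection has the product form \eqref{eq:mech}, and the exposures are unrelated to the effects, as in \cite{GZ}. The constants depend on the model and can be large. In (G), for example, the signal in $\Gamma$ vanishes as $\sigma_1\sigma_2\to0$.

Our results concern rates, and we have not studied the estimators numerically. They discard some walks and are not claimed to be efficient. It remains open to find the efficiency bound, to include regression covariates, and to build a scalable sampler for a posterior that models the rules.

\appendix
\section{Some proofs}

\subsection{Proof of Proposition~\ref{prop:var}}\label{app:var}

The cells of a walk are distinct, so they are independent given the types. Hence $\E[Z_wg(Y_w)]=p_w\lambda(g)$, which proves the formula for the mean.

Put $p=S/(RC)\le1$. For two walks $w,w'$, let $I=\{r:w_r=w_r'\}$. Since the sets $V_r$ are disjoint, the number of shared cells is $e(I)=\#\{r:r-1,r\in I\}$. If $I$ contains only pinned indices, the two terms of \eqref{eq:W} are independent.

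In general, given the types and the cells of $w$, each other cell of $w'$ is observed independently with probability at most $\Upsilon p$. Bounding both the mixed moment and the product of the means, we get
\[
\bigl|\operatorname{Cov}\bigl(Z_wg(Y_w),Z_{w'}g(Y_{w'})\bigr)\bigr|
\le2\|g\|_\infty\lambda(|g|)\,p_w\,\Upsilon^mp^{\,m-e(I)}.
\]
For given $w$ and $I$, there are at most $\prod_{r\notin I}|V_r|$ choices of $w'$. Also $\sum_wp_w\ge(p/\Upsilon)^m\prod_r|V_r|$. It follows that
\begin{equation}\label{eq:patterns}
\operatorname{Var}\hat\lambda(g)\le K\|g\|_\infty\lambda(|g|)\sum_Ip^{-e(I)}\prod_{r\in I}n_r^{-1}.
\end{equation}
Here $n_r=1$ for a pinned index, and otherwise $n_r$ is $R$ or $C$ according to the side. The sum runs over the sets $I$ that contain all pinned indices and at least one other index.

Each term of \eqref{eq:patterns} factors over the maximal runs of consecutive indices in $I$. By \eqref{eq:regime}, $pR\ge1$ and $pC\ge1$. There are three kinds of run.
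\begin{itemize}
\item In a run with no pinned index, pair each cell with its right endpoint. Each pair contributes at most one, and the remaining vertex contributes at most $\max(1/R,1/C)\le\epsilon_0^2$.
\item A run with one pinned index contributes one if it is a singleton. Otherwise, pair each cell with its endpoint farther from the pin. The first pair contributes $1/(pR)=C/S\le\epsilon^2$, and the others contribute at most one.
\item A run with two pinned indices is the whole route. It contributes
\[
p^{-2t}R^{-t}C^{-(t-1)}=C\,(RC/S^2)^t\le C/S.
\]
\end{itemize}
Every run contributes at most one, and at least one run contributes at most $\delta^2$. There are at most $2^{m+1}$ sets $I$, so the proof is complete. \qed

\subsection{Proof of Lemma~\ref{lem:match}}\label{app:match}

Choose $A\ge1$ with $J\subset[-A,A]$. On this range, a monomial of degree $n$ has supremum and Lipschitz constant in $y$ at most $(n+1)A^n$. The Taylor coefficients of an entire function are absolutely summable against these weights. It therefore suffices to prove a uniform bound for $H=g(s)k(y)g'(s')$, where $|g|,|g'|,|k|\le1$ and $k$ is $1$-Lipschitz. Primes in this proof refer to the second route.

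Let $X_\ell=\hat\lambda(g\mathbf 1_{J_\ell})$, with all ratings restricted to $J$. Its mean is $x_\ell=\int_{J_\ell}G$, where $G(y)=\int g(s)\lambda(s,y)\,ds$. Define $X_\ell',x_\ell',G'$ likewise. The normal density and its derivative are bounded. By \eqref{eq:lambda} and the assumption on the rules, $\lambda$ and $\lambda'$ are bounded, and $G,G'$ have supremum and total variation at most $K$ on $J$. With Proposition~\ref{prop:var}, this gives
\[
|x_\ell|+|x_\ell'|\le K/L,\qquad
\operatorname{Var}X_\ell+\operatorname{Var}X_\ell'\le K\delta^2/L.
\]
In $\hat M(H)=(L/|J|)\sum_\ell k(y_\ell)X_\ell X_\ell'$, substitute
\[
X_\ell X_\ell'=x_\ell x_\ell'+x_\ell'(X_\ell-x_\ell)+x_\ell(X_\ell'-x_\ell')+(X_\ell-x_\ell)(X_\ell'-x_\ell').
\]
This produces four sums.

The first differs from $M(H)=\int_JkGG'$ by at most $K/L$ times the sum of the oscillations of $k,G,G'$ over the bins. This is at most $K/L\le K\delta$.

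The second equals $\hat\lambda(\tilde g)-\lambda(\tilde g)$, where
\[
\tilde g(s,y)=g(s)\sum_\ell\frac{L}{|J|}\,k(y_\ell)\,x_\ell'\,\mathbf 1_{J_\ell}(y)
\]
is bounded by $K$. Its mean absolute value is at most $K\delta$ by Proposition~\ref{prop:var}. The third is treated in the same way.

By the Cauchy--Schwarz inequality, the fourth has mean absolute value at most $KL\cdot L\cdot\delta^2/L\le K\delta$. No independence between the two routes is needed. \qed

\subsection{Cost of the estimators in Theorem~\ref{Thm1}}\label{app:cost}

By \eqref{eq:regime}, the shift of the constant coefficient caused by using raw sums is at most $8\log\Upsilon$ in absolute value. We may thus restrict all minimizations to a ball of radius $\log S$ without affecting the conclusions. On that ball, and for $\hat\theta$ near $\theta$, all exponents are $O(\log S)$ on $J^3$. Replacing the exponential by a Taylor polynomial of degree $O(\log S)$ then causes an error of at most $S^{-10}$.

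After this replacement, the objectives depend on the data only through polylogarithmically many monomial moments in each bin. One pass over the observed cells gives a given moment for all bins and all $j$. Up to logarithmic factors, an evaluation of $Q$ then costs $L$ operations. An evaluation of $Q_j$ costs $\sum_iZ_{ij}$ operations, since only bins containing a rating of $j$ contribute. A convex function in fixed dimension can be minimized to inverse polynomial accuracy with polylogarithmically many evaluations, for instance by the ellipsoid method. By the local strong convexity in Lemma~\ref{lem:convex}, this accuracy suffices. Since $N$ is of order $S$ in probability, the total cost is $N(\log N)^{O(1)}$. \qed

\end{document}
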